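\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}
\title{Global stability in a large Lotka-Volterra system:\\ an elementary proof by determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a Lotka-Volterra system whose interaction matrix is a constant trend plus the rescaled $n\times n$ corner of an array of i.i.d.\ random variables with finite fourth moment. Clenet, Massol and Najim gave an explicit set of parameters for which, almost surely and for $n$ large, the system has a unique globally stable equilibrium. Their proof quotes two substantial theorems of Random Matrix Theory, on the spectral edge of a Wigner matrix and on the outlier of its rank-one deformation. We prove the same statement without either theorem. The argument adds one species at a time and estimates the first two moments of a determinant at a real point. Beyond linear algebra and basic probability, it only needs the Efron-Stein inequality.
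\end{abstract}

\section{Introduction}

Whether a large community with random interactions can be stable is a question that goes back to May \cite{May}. For Lotka-Volterra (LV) equations, a classical Lyapunov function shows that it is enough to bound the largest eigenvalue of the symmetrized interaction matrix. Clenet, Massol and Najim \cite{CMN} obtained in this way an explicit region of global stability. The purpose of this article is to give an elementary proof of their theorem, including the eigenvalue bound.

\subsection*{Model and assumptions.}
The abundances $\bs{x}=(x_k)$ of $n$ species obey
\begin{equation}\label{eq:LV}
\frac{dx_k}{dt}=x_k\left(1-x_k+(B\bs{x})_k\right),\quad k\in[n],
\qquad
B=\frac{A}{\alpha\sqrt n}+\frac{\mu}{n}\bs{1}\bs{1}^T .
\end{equation}
The parameter $\alpha>0$ sets the scale of the random interactions and $\mu\in\mathbb{R}$ their trend. Throughout, $A$ is the upper left $n\times n$ corner of an infinite array of independent and identically distributed (i.i.d.) real random variables such that
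\begin{equation}\label{eq:moments}
\E A_{11}=0,\qquad \E A_{11}^2=1,\qquad \E A_{11}^4<\infty .
\end{equation}
A single array is the usual convention for almost sure (a.s.) statements under \eqref{eq:moments}; Remark \ref{rem:coupling} deals with other conventions. The admissible parameters of \cite{CMN} form the set
$$
\mathcal{A}=\left\{(\alpha,\mu):\ \alpha>\sqrt2,\quad \mu<\frac12+\frac12\sqrt{1-\frac2{\alpha^2}}\right\}.
$$

\subsection*{Presentation of the main results.}

\paragraph*{Unique equilibrium.} Theorem \ref{th:main} below is \cite[Theorem 2]{CMN}: if $(\alpha,\mu)\in\mathcal{A}$, then a.s.\ for $n$ large, $2I-B-B^T$ is positive definite and \eqref{eq:LV} has a unique globally stable equilibrium. The statement is theirs, and our contribution is the proof.

\paragraph*{Earlier proofs.} The argument of \cite{CMN} has two random matrix inputs. The first is the Bai-Yin theorem \cite{BY} on the edge of the spectrum, proved by counting closed walks whose length grows with $n$. The second is the theorem of Capitaine, Donati-Martin and F\'eral \cite{CDF} on outliers, proved by a fine expansion of the Stieltjes transform for symmetric laws with a Poincar\'e inequality. Under \eqref{eq:moments} alone, the a.s.\ location of the outlier is provided by O'Rourke and Renfrew \cite[Theorem 2.4]{OR}, through an isotropic law for the resolvent.

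There are quicker routes, with substantial inputs of their own. Noiry \cite{Noiry} locates the outlier in probability from a spectral measure, given the edge theorem and the limit of the resolvent. One can also start from the Gaussian case \cite{Peng} and apply, after truncation, the comparison theorem of Tropp \cite{Tropp}, which rests on Stahl's theorem on the trace exponential.

\paragraph*{A proof by determinants.} Let $W$ be the normalized Wigner matrix associated with $A+A^T$, let $z>2$ and set $M=zI-W$. The main observation is the inequality
$$
\E\left[\det M\,;\ M\text{ is positive definite}\right]\ \ge\ \E\det M\ >\ 0 ,
$$
which follows from a short induction on the number of species. Moreover $\E(\det M)^2$ is at most a constant times $(\E\det M)^2$. By the Cauchy-Schwarz inequality, $M$ is therefore positive definite with probability bounded away from zero. This is enough, because the largest eigenvalue has vanishing fluctuations. The trend $\mu$ enters the determinant linearly and costs one more recursion.

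Section \ref{sec:equilibrium} reduces the theorem to an eigenvalue bound, which is proved in Section \ref{sec:det}. The origins of the ideas are discussed in Section \ref{sec:discussion}.

\subsection*{Notations}
We set $[n]=\{1,\dots,n\}$. The vector $\bs{1}$ has all its entries equal to one, its size being clear from the context, and $\bs{u}=\bs{1}/\sqrt n\in\mathbb{R}^n$. Euclidean and spectral norms are written $\|\cdot\|$. For a symmetric matrix $M$, $\lmax(M)$ is its largest eigenvalue, $\adj M$ its adjugate (matrix of cofactors), and $M\succ0$ means that it is positive definite. The empty matrix is positive definite with determinant $1$. Finally, $x_+=\max(x,0)$, and $\E[X;E]$ is the expectation of $X$ times the indicator of the event $E$.

\section{Equilibrium and stability results}\label{sec:equilibrium}

\paragraph*{A deterministic criterion.} The non-invadable equilibria of \eqref{eq:LV} are the solutions of the linear complementarity problem $LCP(I-B,-\bs{1})$:
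\begin{equation}\label{eq:LCP}
\bs{x}^*\ge0,\qquad \bs{y}^*:=(I-B)\bs{x}^*-\bs{1}\ge0,\qquad x_k^*y_k^*=0\quad(k\in[n]),
\end{equation}
where vectors are compared componentwise. An equilibrium is globally stable if it is Lyapunov stable and attracts every solution of \eqref{eq:LV} with $\bs{x}(0)>0$. We use a special case of a classical criterion, whose short proof is recalled in Appendix \ref{app}.

\begin{theo}[Takeuchi and Adachi \cite{TA}]\label{th:TA}
Let $B$ be a real matrix such that $2I-B-B^T\succ0$. Then \eqref{eq:LCP} has exactly one solution $\bs{x}^*$, and $\bs{x}^*$ is a globally stable equilibrium of the differential system in \eqref{eq:LV}.
\end{theo}

\paragraph*{The random system.} We can now state the main theorem.

\begin{theo}[Clenet, Massol and Najim \cite{CMN}]\label{th:main}
Assume \eqref{eq:moments} and let $(\alpha,\mu)\in\mathcal{A}$. Almost surely, for all sufficiently large $n$,
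$$
(I-B)+(I-B)^T\succ0 .
$$
For such $n$, problem \eqref{eq:LCP} has exactly one solution, which is a globally stable equilibrium of \eqref{eq:LV}.
\end{theo}

Define the symmetric $n\times n$ matrix $W$ by
$$
W_{ii}=0,\qquad W_{ij}=\frac{A_{ij}+A_{ji}}{\sqrt{2n}}\quad(i\ne j).
$$
Its entries above the diagonal are i.i.d.\ and centered, with $\E W_{12}^2=1/n$ and $\E W_{12}^4=\kappa/n^2$, where $\kappa=(\E A_{11}^4+3)/2\ge1$. Set
$$
\lambda_n(\beta)=\lmax\left(W+\beta\,\bs{u}\bs{u}^T\right).
$$

\begin{prop}\label{prop}
Assume \eqref{eq:moments} and let $\beta\ge1$. Then a.s.
$$
\limsup_{n\to\infty}\lambda_n(\beta)\le\beta+\frac1\beta\, .
$$
\end{prop}

We will also need the elementary fact that
\begin{equation}\label{eq:max}
\frac1{\sqrt n}\max_{i,j\in[n]}|A_{ij}|\xrightarrow[n\to\infty]{a.s.}0 .
\end{equation}
To see it, list the array as a sequence $(\xi_m)$ whose first $n^2$ terms fill the $n\times n$ corner. For every $\varepsilon>0$ we have $\sum_m\PP(\xi_m^4>\varepsilon m)<\infty$. Hence $\xi_m^4/m\to0$ a.s., which implies \eqref{eq:max}.

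\begin{proof}[Proof of Theorem \ref{th:main}, given Proposition \ref{prop}]
We have
$$
B+B^T=\frac{\sqrt2}{\alpha}\left(W+\sqrt2\,\alpha\mu\,\bs{u}\bs{u}^T\right)+\frac{2}{\alpha\sqrt n}\diag(A_{ii}),
$$
and the norm of the last term tends to zero by \eqref{eq:max}. As $\alpha>\sqrt2$, the equation $\theta+1/\theta=\sqrt2\,\alpha$ has the root
$$
\theta_*=\sqrt2\,\alpha\left(\frac12+\frac12\sqrt{1-\frac2{\alpha^2}}\right)>1 .
$$
The condition on $\mu$ says that $\beta:=\max(1,\sqrt2\,\alpha\mu)<\theta_*$. Since $\lambda_n(\cdot)$ is nondecreasing, a.s.
$$
\limsup_{n\to\infty}\lmax(B+B^T)\le\frac{\sqrt2}\alpha\left(\beta+\frac1\beta\right)<\frac{\sqrt2}\alpha\left(\theta_*+\frac1{\theta_*}\right)=2 .
$$
This is the first assertion, and Theorem \ref{th:TA} gives the second.
\end{proof}

\section{A determinantal approach to the largest eigenvalue}\label{sec:det}

\subsection{Adding one species at a time}

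Fix $n$ and $\theta>1$, and put $z=\theta+1/\theta$. For $0\le k\le n$, let $M_k$ be the upper left $k\times k$ corner of $zI-W$, and
$$
D_k=\det M_k,\qquad h_k=\E D_k,\qquad f_k=\E\left[D_k\,;\,M_k\succ0\right].
$$
For $k\ge1$, let $C_k=\adj M_k$. Every minor of $M_n$ is a polynomial of degree at most two in each of the independent entries of $W$, so it is square integrable.

For $1\le k<n$, the vector $\bs{w}=(W_{i,k+1})_{i\in[k]}$ is independent of $M_k$, centered, and has covariance $I/n$. Cofactor expansion gives
\begin{equation}\label{eq:border}
M_{k+1}=\begin{pmatrix}M_k&-\bs{w}\\-\bs{w}^T&z\end{pmatrix},\qquad
C_{k+1}=\begin{pmatrix}*&C_k\bs{w}\\ \bs{w}^TC_k&D_k\end{pmatrix}
\end{equation}
and $D_{k+1}=zD_k-\bs{w}^TC_k\bs{w}$. In particular,
\begin{equation}\label{eq:cond}
\E\left(D_{k+1}\mid M_k\right)=zD_k-\frac1n\tr C_k .
\end{equation}

\begin{lem}\label{lem:first}
We have $h_k\ge\theta h_{k-1}>0$ for all $k\in[n]$, and $f_n\ge h_n$.
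\end{lem}

\begin{proof}
Let $1\le k<n$. The trace of $C_k$ is the sum of the determinants of the $k$ principal submatrices of $M_k$ of size $k-1$, each of which has the law of $M_{k-1}$. Hence \eqref{eq:cond} yields
$$
h_{k+1}=zh_k-\frac kn h_{k-1}.
$$
If $M_k\succ0$, these submatrices are positive definite as well, so that
$$
\E[\tr C_k\,;\,M_k\succ0]\le kf_{k-1}.
$$
On the same event, $M_{k+1}\succ0$ if and only if $D_{k+1}>0$, by Sylvester's criterion. Using \eqref{eq:cond} again,
$$
f_{k+1}=\E\left[(D_{k+1})_+\,;\,M_k\succ0\right]\ \ge\ \E\left[D_{k+1}\,;\,M_k\succ0\right]\ \ge\ zf_k-\frac knf_{k-1}.
$$
Now $f_0=h_0=1$ and $f_1=h_1=z$. By induction, both sequences are positive and $f_k/f_{k-1}\ge h_k/h_{k-1}\ge\theta$, the inductive step being
$$
\frac{f_{k+1}}{f_k}\ \ge\ z-\frac kn\,\frac{f_{k-1}}{f_k}\ \ge\ z-\frac kn\,\frac{h_{k-1}}{h_k}\ =\ \frac{h_{k+1}}{h_k}\ \ge\ z-\frac1\theta\ =\ \theta .
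$$
Multiplying the ratios gives $f_n\ge h_n$.
\end{proof}

\subsection{Second moment of the determinant}

\begin{lem}\label{lem:second}
For $0\le k\le n$, we have $\E D_k^2\le Kh_k^2$, where $K=(1-\theta^{-2})^{-2\kappa}$.
\end{lem}

\begin{proof}
By a cycle we mean a cyclic permutation $c=(i_1\cdots i_\ell)$ of $|c|=\ell\ge2$ elements of $[k]$. Set
$$
W_c=W_{i_1i_2}W_{i_2i_3}\cdots W_{i_\ell i_1},\qquad Y_c=\E W_c-W_c .
$$
Thus $Y_c=1/n-W_{i_1i_2}^2$ if $\ell=2$, and $Y_c=-W_c$ otherwise. In both cases $\E Y_c^2\le\kappa n^{-\ell}$. View a permutation $\sigma$ of $[k]$ as a set of disjoint cycles, and let $|\sigma|$ be the number of points it moves. Then
$$
D_k=\sum_\sigma z^{k-|\sigma|}\prod_{c\in\sigma}(-W_c)=\sum_\sigma h_{k-|\sigma|}\,Y_\sigma,
\qquad\text{where}\quad Y_\sigma=\prod_{c\in\sigma}Y_c .
$$
The first equality is the Leibniz formula. For the second, write $-W_c=Y_c-\E W_c$ and expand. Since disjoint cycles are independent, the coefficient of $Y_\sigma$ is the expectation of the Leibniz formula on the points fixed by $\sigma$, that is, $h_{k-|\sigma|}$.

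If an edge $\{i,j\}$ is used by exactly one of two permutations $\sigma$ and $\tau$, integration in $W_{ij}$ gives $\E Y_\sigma Y_\tau=0$. Otherwise $\tau$ is obtained from $\sigma$ by reversing some cycles, so that $Y_\tau=Y_\sigma$ and $|\tau|=|\sigma|$. Each cycle has at most two orientations, and $h_{k-|\sigma|}\le\theta^{-|\sigma|}h_k$ by Lemma \ref{lem:first}. Therefore
$$
\frac{\E D_k^2}{h_k^2}\le\sum_\sigma\prod_{c\in\sigma}\frac{2\kappa}{(n\theta^2)^{|c|}}
\le\prod_c\left(1+\frac{2\kappa}{(n\theta^2)^{|c|}}\right)
\le\exp\Bigg(2\kappa\sum_{\ell\ge2}\frac{\theta^{-2\ell}}{\ell}\Bigg)\le K,
$$
because there are at most $n^\ell/\ell$ cycles of length $\ell$.
\end{proof}

The two lemmas and the Cauchy-Schwarz inequality give $h_n^2\le f_n^2\le Kh_n^2\,\PP(M_n\succ0)$. In other words, for every $n$ and every $\theta>1$,
\begin{equation}\label{eq:edge}
\PP\left(\lambda_n(0)<\theta+\frac1\theta\right)\ \ge\ \left(1-\theta^{-2}\right)^{2\kappa}.
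\end{equation}

\subsection{Effect of the trend}

\begin{lem}\label{lem:trend}
Let $0\le\beta<\theta$ and $\Delta=\det(M_n-\beta\bs{u}\bs{u}^T)$. Then $\PP(\Delta>0)$ is bounded below by a positive constant which does not depend on $n$.
\end{lem}

\begin{proof}
The law of $M_k$ is unchanged when the species are relabelled. Hence all the coordinates of $C_k\bs{1}$ have the law of the last one, which we call $s_k$. We have $s_1=1=D_0$, and $s_{k+1}=D_k+\bs{w}^TC_k\bs{1}$ by \eqref{eq:border}. Thus
$$
\E s_{k+1}=h_k,\qquad \E s_{k+1}^2=\E D_k^2+\frac kn\,\E s_k^2 .
$$
Lemmas \ref{lem:first} and \ref{lem:second} now give $\E s_n^2\le\sum_{k=0}^{n-1}\E D_k^2\le Kh_n^2/(\theta^2-1)$. By the formula for a rank-one update of a determinant,
$$
\Delta=D_n-\beta\,\bs{u}^TC_n\bs{u}=D_n-\frac\beta n\sum_{i\in[n]}(C_n\bs{1})_i .
$$
Consequently,
$$
\E\Delta=h_n-\beta h_{n-1}\ge\left(1-\frac\beta\theta\right)h_n,\qquad
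\sqrt{\E\Delta^2}\le\left(1+\frac{\beta}{\sqrt{\theta^2-1}}\right)\sqrt K\,h_n .
$$
We conclude with $\E\Delta\le\E[\Delta\,;\,\Delta>0]\le\sqrt{\E\Delta^2}\,\sqrt{\PP(\Delta>0)}$.
\end{proof}

\subsection{From positive probability to probability one}

This step is standard. We use the Efron-Stein inequality \cite[Theorem 3.1]{BLM}: if $Z$ is a square integrable function of finitely many independent variables, and $Z^{(e)}$ is its value when the variable of index $e$ is replaced by an independent copy, then
$$
\var Z\le\sum_e\E\left[(Z-Z^{(e)})_+^2\right].
$$

\begin{lem}\label{lem:boost}
Let $\beta\ge0$ and $a\in\mathbb{R}$. If $\liminf_n\PP(\lambda_n(\beta)\le a)>0$, then a.s.\ $\limsup_n\lambda_n(\beta)\le a$.
\end{lem}

\begin{proof}
Let $\widetilde W$ be obtained from $W$ by setting to zero the entries of modulus larger than $n^{-1/6}$, and let $Z_n=\lmax(\widetilde W+\beta\bs{u}\bs{u}^T)$. A given entry is removed with probability at most $\kappa n^{-4/3}$. So the probability that some row loses seven entries or more is at most $n^8(\kappa n^{-4/3})^7=\kappa^7n^{-4/3}$, which is summable. The norm of a symmetric matrix is at most its largest absolute row sum. Hence a.s.\ for $n$ large,
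$$
|\lambda_n(\beta)-Z_n|\le\|W-\widetilde W\|\le6\max_{i,j}|W_{ij}|,
$$
and this tends to zero by \eqref{eq:max}.

Let $\bs{v}$ be a unit eigenvector for $Z_n$. Using it as a test vector, we see that resampling $\widetilde W_{ij}=\widetilde W_{ji}$ lowers $Z_n$ by at most $4n^{-1/6}|v_iv_j|$. As $\sum_{i<j}v_i^2v_j^2\le1/2$, we get $\var Z_n\le8n^{-1/3}$. By Chebyshev's inequality and the Borel-Cantelli lemma, $\lambda_n(\beta)-\E Z_n\to0$ in probability, and a.s.\ along the fourth powers $n=m^4$. The hypothesis then forces $\limsup_n\E Z_n\le a$, and the conclusion holds along the fourth powers.

For a general $n$, let $N$ be the least fourth power with $N\ge n$, and $r=\sqrt{n/N}$. The $n\times n$ corner of the matrix defining $\lambda_N(\beta)$ is $r(W+r\beta\bs{u}\bs{u}^T)$. Therefore
$$
\lambda_n(\beta)\le\lambda_n(r\beta)+(1-r)\beta\le r^{-1}\lambda_N(\beta)+(1-r)\beta ,
$$
and $r\to1$ as $n\to\infty$.
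\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Apply Lemma \ref{lem:boost} to \eqref{eq:edge} and let $\theta\downarrow1$ along a sequence. This gives $\limsup_n\lambda_n(0)\le2$ a.s.

Now take $\theta>\beta\ge1$. Then $z>2$, so $\PP(M_n\succ0)\to1$, and Lemma \ref{lem:trend} yields
$$
\liminf_{n\to\infty}\PP\left(M_n\succ0\ \text{and}\ \Delta>0\right)>0 .
$$
On this event, the quadratic form of $M_n-\beta\bs{u}\bs{u}^T$ is positive definite on $\bs{u}^\perp$, so this matrix has at least $n-1$ positive eigenvalues. Its determinant $\Delta$ is positive, so the remaining eigenvalue is positive too. This means that $\lambda_n(\beta)<z$. By Lemma \ref{lem:boost}, $\limsup_n\lambda_n(\beta)\le\theta+1/\theta$ a.s., and we let $\theta\downarrow\beta$ along a sequence.
\end{proof}

The proof of Theorem \ref{th:main} is complete. The next remark is not needed for it.

\begin{rem}\label{rem:coupling}
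That the matrices $A$ are corners of one array was used only for \eqref{eq:max} and to pass from the fourth powers to all $n$. Theorem \ref{th:main} remains true for any joint law of these matrices under which \eqref{eq:max} holds. By a union bound, this covers every joint law when $\E A_{11}^6<\infty$, and in particular when the entries are Gaussian.

Indeed, a convex $L$-Lipschitz function of independent variables in $[-1,1]$ differs from its median by $\varepsilon$ or more with probability at most $4e^{-\varepsilon^2/(16L^2)}$ \cite[Theorem 6.6]{Tal}. This applies to $Z_n$ with $L=\sqrt2\,n^{-1/6}$ and the bound is summable. With the median in place of $\E Z_n$, Lemma \ref{lem:boost} follows without a subsequence.
\end{rem}

\section{Discussion}\label{sec:discussion}

Stability only requires an upper bound on one eigenvalue, and we have proved this bound directly, with no use of the semicircle law, the resolvent, traces of large powers or Gaussian comparison. Both constraints in $\mathcal{A}$ can be read from the sequence $(h_k)$. The condition $\alpha>\sqrt2$ allows the choice of a growth rate $\theta>1$ in Lemma \ref{lem:first}, and the condition on $\mu$ makes $h_n-\beta h_{n-1}$ positive in Lemma \ref{lem:trend}.

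Several ingredients have a long history. The $h_k$ are rescaled Hermite polynomials, an instance of the identity of Godsil and Gutman \cite{GG} between expected characteristic polynomials and matching polynomials. The induction on their ratios is that of Heilmann and Lieb \cite{HL}. Marcus, Spielman and Srivastava \cite{MSS} used expected characteristic polynomials to prove that a graph has a signing with small largest eigenvalue. Closer to Lemma \ref{lem:first}, Beiruty \cite{Bei} and Xu \cite{Xu} construct good signings by inserting and deleting vertices, with the determinant of a positive definite matrix as a score. Akbas and Sra \cite{AS} use a determinantal weight to bound matrix small ball probabilities from below.

The orthogonality of cycles in Lemma \ref{lem:second} follows the approach of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG} to the spectral radius of non-Hermitian matrices. Mohanty and Rajaraman \cite{MR} combine such second moments with Jensen's formula, and treat Hermitian matrices through the non-backtracking matrix. Exact formulas for second moments of characteristic polynomials of Wigner matrices are also known, see for instance \cite{GK}. Detecting an outlier by a rank-one determinant identity is customary \cite{BGN}. In Lemma \ref{lem:boost}, the variance bound is taken from \cite[Chapter 3]{BLM}, and the truncation and subsequence devices are of the kind found in \cite[Section 2.3]{Tao}. What we have not seen elsewhere is the use of the inequality $f_n\ge h_n$, together with a second moment bound, to reach the sharp upper bounds for the edge and the outlier.

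The theorems that we have avoided say more than Proposition \ref{prop}: they also give matching lower bounds and allow general deformations of finite rank. Nor does our argument address the heuristics of \cite{CMN} on the surviving species; for rigorous work in that direction, see \cite{AHMN}.

\begin{thebibliography}{AHMN23}

\bibitem[AHMN23]{AHMN} I. Akjouj, W. Hachem, M. Ma\"ida and J. Najim. Equilibria of large random Lotka-Volterra systems with vanishing species: a mathematical approach. arXiv:2302.07820, 2023.

\bibitem[AS26]{AS} E. Akbas and S. Sra. A proof of the Matrix Spencer conjecture. arXiv:2608.28816, 2026.

\bibitem[BCG22]{BCG} C. Bordenave, D. Chafa\"i and D. Garc\'ia-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probab. Theory Related Fields}, 182, 2022.

\bibitem[Bei26]{Bei} J. Beiruty. Counterexamples to the Bilu--Linial signing conjecture in every degree $d\ge3$ and an improved upper bound. arXiv:2611.37383, 2026.

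\bibitem[BGN11]{BGN} F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.}, 227, 2011.

\bibitem[BLM13]{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[BY88]{BY} Z. D. Bai and Y. Q. Yin. Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix. \emph{Ann. Probab.}, 16, 1988.

\bibitem[CDF09]{CDF} M. Capitaine, C. Donati-Martin and D. F\'eral. The largest eigenvalues of finite rank deformation of large Wigner matrices: convergence and nonuniversality of the fluctuations. \emph{Ann. Probab.}, 37, 2009.

\bibitem[CMN22]{CMN} M. Clenet, F. Massol and J. Najim. Equilibrium and surviving species in a large Lotka-Volterra system of differential equations. arXiv:2205.00735, 2022.

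\bibitem[GG81]{GG} C. D. Godsil and I. Gutman. On the matching polynomial of a graph. In \emph{Algebraic Methods in Graph Theory}, North-Holland, 1981.

\bibitem[GK09]{GK} F. G\"otze and H. K\"osters. On the second-order correlation function of the characteristic polynomial of a Hermitian Wigner matrix. \emph{Comm. Math. Phys.}, 285, 2009.

\bibitem[Goh77]{Goh} B. S. Goh. Global stability in many-species systems. \emph{Amer. Naturalist}, 111, 1977.

\bibitem[HL72]{HL} O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. \emph{Comm. Math. Phys.}, 25, 1972.

\bibitem[LS67]{LS} J.-L. Lions and G. Stampacchia. Variational inequalities. \emph{Comm. Pure Appl. Math.}, 20, 1967.

\bibitem[May72]{May} R. M. May. Will a large complex system be stable? \emph{Nature}, 238, 1972.

\bibitem[MR25]{MR} S. Mohanty and A. Rajaraman. Eigenvalue bounds for random matrices via zerofreeness. arXiv:2509.25471, 2025.

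\bibitem[MSS15]{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. \emph{Ann. of Math.}, 182, 2015.

\bibitem[Noi19]{Noiry} N. Noiry. Spectral measures of spiked random matrices. arXiv:1903.11731, 2019.

\bibitem[OR13]{OR} S. O'Rourke and D. Renfrew. Low rank perturbations of large elliptic random matrices. arXiv:1309.5326, 2013.

\bibitem[Pen12]{Peng} M. Peng. Eigenvalues of deformed random matrices. arXiv:1205.0572, 2012.

\bibitem[TA80]{TA} Y. Takeuchi and N. Adachi. The existence of globally stable equilibria of ecosystems of the generalized Volterra type. \emph{J. Math. Biol.}, 10, 1980.

\bibitem[Tal96]{Tal} M. Talagrand. A new look at independence. \emph{Ann. Probab.}, 24, 1996.

\bibitem[Tao12]{Tao} T. Tao. \emph{Topics in Random Matrix Theory}. American Mathematical Society, 2012.

\bibitem[Tro26]{Tropp} J. A. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365, 2026.

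\bibitem[Xu26]{Xu} Z. Xu. A deterministic polynomial-time algorithm for the Bilu--Linial signing problem on bipartite graphs. arXiv:2610.09972, 2026.

\end{thebibliography}

\appendix

\section{Details on Theorem \ref{th:TA}}\label{app}

Both steps are classical: the first is the projection argument of \cite{LS}, and the second uses Volterra's Lyapunov function as in \cite{Goh,TA}. Put $Q=I-B$ and choose $\gamma>0$ such that $\bs{x}^TQ\bs{x}\ge\gamma\|\bs{x}\|^2$ for all $\bs{x}$.

\paragraph*{Existence and uniqueness.} Let $\eta=\gamma/\|Q\|^2$. Then
$$
\|I-\eta Q\|^2\le1-2\eta\gamma+\eta^2\|Q\|^2<1,
$$
so $\bs{x}\mapsto(\bs{x}-\eta(Q\bs{x}-\bs{1}))_+$ is a contraction of $\mathbb{R}^n$. For real numbers, $x=(x-\eta y)_+$ holds if and only if $x\ge0$, $y\ge0$ and $xy=0$. The unique fixed point $\bs{x}^*$ is therefore the unique solution of \eqref{eq:LCP}.

\paragraph*{Global stability.} Define
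$$
V(\bs{x})=\sum_{k\in[n]}\left(x_k-x_k^*-x_k^*\log\frac{x_k}{x_k^*}\right),
$$
where the $k$th term is read as $x_k$ if $x_k^*=0$. On the nonnegative orthant, $V$ takes values in $[0,\infty]$, and it vanishes and is continuous at $\bs{x}^*$. Its sublevel sets are bounded, and they shrink to $\{\bs{x}^*\}$ as the level tends to zero. A solution of \eqref{eq:LV} with $\bs{x}(0)>0$ stays positive, and by \eqref{eq:LCP},
\begin{align*}
\frac{d}{dt}V(\bs{x})&=(\bs{x}-\bs{x}^*)^T(\bs{1}-Q\bs{x})\\
&=-(\bs{x}-\bs{x}^*)^TQ(\bs{x}-\bs{x}^*)-\bs{x}^T\bs{y}^*\ \le\ -\gamma\|\bs{x}-\bs{x}^*\|^2 .
\end{align*}
Hence $\bs{x}^*$ is Lyapunov stable, the solution is bounded and defined for all $t\ge0$, and $\int_0^\infty\|\bs{x}(t)-\bs{x}^*\|^2dt<\infty$. The integrand has a bounded derivative by \eqref{eq:LV}, so it tends to zero as $t\to\infty$. \qed

\end{document}
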